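# Sharp Query Bounds for Precision-Recall Estimation under Weak Monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many exact precision queries are needed to approximate the precision curve of a ranked list of $N$ items within a factor of $1+\epsilon$. We use the model of Sabharwal and Xue (2018): an initial segment is annotated, and beyond it precision cannot increase between ranks at least $m$ apart. Their algorithm makes $O(\log N)$ queries, and they state a matching lower bound. We show that this lower bound is false for fixed $m$. Our algorithm, BREAKEVEN, makes $O(\epsilon^{-1}\log^2(2m))$ queries however long the list is. We construct lists showing that it is optimal among deterministic algorithms, including the leading constant, whenever $m$ and the ratio of $N$ to the initial segment both grow. On sufficiently long lists the answer is $(\frac14+o(1))\log_2 m\cdot\log_{1+\epsilon}m$, even with randomization. For fixed $\epsilon$, we also find the optimal regret up to a constant factor, and the cost under a fixed lower bound on precision up to an additive constant.

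## 1 INTRODUCTION

Automatically generated resources, such as paraphrase tables and knowledge bases, are usually released as long lists ranked by confidence. To decide where to cut such a list, a user needs its precision at every rank. Each measurement of precision takes human effort, so one would like to measure at a few ranks and infer the rest.

Sabharwal and Sedghi (2017) showed that $O(\log N)$ measurements, or *queries*, suffice under *weak monotonicity*. This is the assumption that, past an initial segment, precision never rises across a gap of $m$ or more ranks. Sabharwal and Xue (2018) chose the queries adaptively. Their algorithm, ADASTRAT, makes $O(\log\log N)$ queries when precision is bounded below by a constant, and they bound its regret against an all-knowing oracle by $O(\log\log N)$. Its worst-case bound remains $O(\log N)$, and their Theorem 7 states that no algorithm can do better.

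We show how far each of these three bounds can be improved when queries are answered exactly. All three answers depend on $m$, because positives are counted in whole numbers. Weak monotonicity limits the number of positives in each window of at least $m$ ranks, and this limit is always rounded down. The losses accumulate, so that precision, once below 1, must fall by about $1/m$ each time the rank doubles (Theorem 1). Hence the whole decline of the curve is confined to a range of logarithmic length $O(m)$, apart from a final stretch with no positives. A single query, at rank $N$, locates that range.

Let $\ell$ be the length of the annotated initial segment, $L=\ln(N/\ell)$, and $\Lambda=\min\{m,L\}$. Our main result (Theorem 4) is that, as $\Lambda\to\infty$, the optimal worst-case number of queries for deterministic algorithms is

$$\frac{(1+o(1))\,S}{2\ln(1+\epsilon)},\qquad\text{where}\quad S=\sum_{j\ge1}\min\Big\{\frac{L}{2^{j+1}},\ \ln_+\frac{m}{2^j}\Big\} \tag{1}$$

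and $\ln_+x=\max\{\ln x,0\}$. This holds uniformly in $\epsilon\in(0,1]$, at every relative growth rate of $m$ and $L$. Three cases are shown below.

| Regime | Optimal number of queries, up to a factor $1+o(1)$ |
|---|---|
| $L\le4\ln m$ | $\frac14\log_{1+\epsilon}(N/\ell)$ |
| $m=L^{\mu+o(1)}$, with $\mu\ge1$ fixed | $\frac{2\mu-1}{4}\log_2L\cdot\log_{1+\epsilon}L$ |
| $L\ge m$ | $\frac14\log_2m\cdot\log_{1+\epsilon}m$ |

Thus a logarithmic lower bound requires $m$ to be a power of $N/\ell$. For polylogarithmic $m$ and fixed $\epsilon$, $O((\log\log N)^2)$ queries suffice. For fixed $m$, the cost stops growing altogether.

For fixed $\epsilon$, the optimal regret is $\Theta(\log\Lambda)$ as $\Lambda\to\infty$ (Theorems 3 and 6). If precision is also bounded below by a fixed constant, the optimal number of queries is $d\log_2\Lambda+O(1)$ for an explicit integer $d$ (Theorem 5). One algorithm attains all of these bounds.

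### 1.1 RELATED WORK

The closest work, and the source of the best earlier query bounds known to us, is that of Sabharwal and Xue (2018). We use their model, their geometric bisection, and the two stopping conditions of their Lemmas 1 and 2. Their lower bound construction concatenates intervals, each of which the curve can cross in two ways. Ours extends it to many ways per interval and accounts for integer counts. Geometrically spaced queries are due to Sabharwal and Sedghi (2017).

An exact precision query returns a prefix sum, so the problem is related to quantitative group testing. Aigner and Schughart (1985) found the cost of identifying all positives with nested counting tests, and Wang et al. (2014) gave an optimal plan in closed form. The dyadic form of (1) resembles their formula, although their task is exact recovery of an unconstrained set.

Adaptive approximation of real-valued monotone functions has been studied for integration (Novak, 1992), in $L^p$ norms with instance-dependent bounds (Gaillard et al., 2023), and from noisy comparisons (Meister and Nietert, 2021). Such functions can stay constant for arbitrarily long. A weakly monotone precision function cannot do so at any value strictly between 0 and 1, and our bounds rest on this difference.

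## 2 PRELIMINARIES

A ranked list has labels $v(1),\dots,v(N)\in\{0,1\}$. A rank with label 1 is *positive*. Let $C(r)=\sum_{i\le r}v(i)$. The **precision function** is $p(r)=C(r)/r$. A curve $\tilde p$ is a **$(1+\epsilon)$-approximation** if $p(r)/(1+\epsilon)\le\tilde p(r)\le(1+\epsilon)p(r)$ for every $r$.

### 2.1 WEAK MONOTONICITY

**Definition 1** (Sabharwal and Sedghi, 2017). *For positive integers $\tilde r$ and $m$, the function $p$ is $(\tilde r,m)$-weak monotone if $p(r_2)\le p(r_1)$ whenever $r_1\ge\tilde r$ and $r_1+m\le r_2\le N$.*

We call a list with this property *admissible*. Throughout, $\epsilon\in(0,1]$ and

$$\lambda=(1+\epsilon)^2,\qquad h=\ln\lambda,\qquad \ell=\max\Big\{\tilde r,\Big\lceil\frac{\lambda m}{\lambda-1}\Big\rceil\Big\}.$$

This $\ell$ is the length of the initial segment that ADASTRAT annotates. We will often use

$$m/\ell\le1-1/\lambda\le h\le\ln4. \tag{2}$$

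We assume $L=\ln(N/\ell)\ge1$. We write $\Lambda=\min\{m,L\}$ and $X_j=\ln_+(m/2^j)$, and define $S$ by (1).

### 2.2 QUERY COMPLEXITY

An algorithm is given $N,\tilde r,m,\epsilon$ and the first $\ell$ labels. It may adaptively call QUERY$(r)$, which returns $p(r)$ exactly. Let $D$ be the least worst-case number of calls with which a deterministic algorithm outputs a $(1+\epsilon)$-approximation for every admissible list. Let $R$ be the same quantity for randomized algorithms that succeed with probability at least $2/3$ on every admissible list, with the worst case also taken over the random choices. Clearly $R\le D$.

We count queries only. We make no claim about the number of annotations needed to simulate them.

## 3 HOW SLOWLY CAN PRECISION FALL?

Since $C$ takes integer values, weak monotonicity is equivalent to

$$C(r+k)-C(r)\le\lfloor k\,p(r)\rfloor\qquad\text{for } r\ge\tilde r,\ k\ge m,\ r+k\le N. \tag{3}$$

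Choosing $k$ so that the rounding loss is large, and iterating, gives the following theorem. All proofs are in the appendix.

**Theorem 1** (Erosion). *Consider an admissible list and ranks $\ell\le a<b\le N$ with $p(a)<1$ and $v(b)=1$.*

1. *If $a+m\le N$, then $p(a)\ge1/m$.*
2. *$\ln(b/a)\le24\,m\,p(a)+\ln4$.*
3. *If $K\ge7$, $a\ge Km$ and $p(a)\le1/K$, then $\ln(b/a)\le(1+5/K)\,m\,p(a)+25K$.*

Conversely, a decline of $1/m$ per unit of $\ln r$ always covers the rounding losses.

**Definition 2.** *A* profile *on a real interval $[a,c]$, with $a\ge1$, is a function $f:[a,c]\to(0,1]$ such that $rf(r)$ is non-decreasing and $f(r)+(\ln r)/m$ is non-increasing.*

**Lemma 1.** *Let $f$ be a profile on $[a,c]$, and let $G(r)=\lceil rf(r)\rceil$ for integers $r\in[a,c]$. Then $G$ has increments in $\{0,1\}$, and $G(r_2)/r_2\le G(r_1)/r_1$ whenever $r_2\ge r_1+m$. If $f(a)=1$ and $c=N$, then setting $G(r)=r$ for $r<a$ gives the counts of an admissible list.*

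## 4 THE BREAKEVEN ALGORITHM

The first query reveals $C(N)$, the *break-even* rank at which precision equals recall. The algorithm then bisects within a window around that rank.

It works on the grid $g_0=\ell$, $g_{i+1}=\min\{N,\lfloor\lambda^2g_i\rfloor\}$, which ends at the first $n$ with $g_n=N$. An interval $[a,b]$ between grid points $a<b$ is **settled** if

$$p(a)\le\lambda\,p(b)\qquad\text{or}\qquad C(b)\le\lambda\,C(a).$$

**Algorithm 1: BREAKEVEN**

1. Call QUERY$(N)$ and set $P=\max\{C(N),\ell\}$.
2. Let $\alpha$ be the largest index with $g_\alpha\le Pe^{-26m}$, or $0$ if there is none. Let $\omega$ be the smallest index with $g_\omega\ge Pe^{26m}$, or $n$ if there is none. Output $p$ exactly on $[1,g_\alpha]$ and $[g_\omega,N]$, using Lemma 2.
3. Let $J=\lceil\log_2(\omega-\alpha)\rceil$. For $0\le j\le J$, the *intervals of level $j$* are
$$\big[g_{\alpha+i2^j},\ g_{\min\{\alpha+(i+1)2^j,\ \omega\}}\big],\qquad 0\le i<(\omega-\alpha)/2^j .$$
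Process the single interval of level $J$.
4. To process a settled interval, output the approximation of Lemma 3. To process an unsettled one, process the one or two intervals of the next lower level that it contains. If there are two, first query their common endpoint.

### Conditions for Stopping

**Lemma 2.** *For an admissible list, $1\le\omega-\alpha\le55\Lambda/h$ and $C(g_\omega)=C(N)$. If $\alpha>0$, then the first $g_\alpha$ labels all equal 1.*

**Lemma 3.** *For an admissible list, the values of $p$ at the endpoints of a settled interval determine a $(1+\epsilon)$-approximation on that interval. Every interval $[g_i,g_{i+1}]$ is settled.*

### Upper Bound on the Number of Queries

We count the unsettled intervals of level $j$ in two ways. First, the level has at most about $L/(2^{j+1}h)$ intervals. Second, precision drops by more than a factor of $\lambda$ across each unsettled interval, so after about $X_j/h$ of them it is below $2^j/m$. Erosion then leaves room for only $O(1/h)$ more. These two counts give the two terms in (1).

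**Theorem 2.** *On every admissible list, BREAKEVEN outputs a $(1+\epsilon)$-approximation using at most*

$$(S+30\log_2\Lambda+222)/h$$

*queries. As $S\le\frac12\ln m\log_2m$, this is $O(\epsilon^{-1}\log^2(2m))$ for every $N$.*

The first $\ell$ labels can themselves be found with $\ell$ queries. So for fixed $\tilde r,m,\epsilon$, a constant number of queries suffices with no other access to the list. This contradicts Theorem 7 of Sabharwal and Xue (2018), which asserts an $\Omega(\log N)$ bound with no condition on $m$. In their construction, positives still occur when precision is of order $N^{-1/2}$. By Theorem 1, this is possible only if $m$ is of order at least $\sqrt N$.

### 4.1 REGRET BOUNDS

A set of ranks is a *certificate* for an admissible list if a single curve $(1+\epsilon)$-approximates every admissible list that has the same first $\ell$ labels and the same precision at those ranks. Let OPT be the least size of a certificate. This is the cost of an oracle that knows the list but must justify its output. The *regret* of an algorithm is the worst-case ratio of its number of queries to $\mathrm{OPT}+1$.

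The oracle may use erosion to rule out curves, so it need not query inside every unsettled interval. The next lemma gives a condition under which it must query.

**Lemma 4.** *Let $\kappa\in(0,1)$, and let $K$ be sufficiently large in terms of $\kappa$. Suppose an admissible list has ranks $\ell\le a<c\le N$ with*

$$a\ge Km,\qquad \frac1m\le p(c)\le\frac{p(a)}K,\qquad C(c)\ge8C(a),\qquad \ln\frac ca\le(1-\kappa)\,m\,p(a).$$

*Then every certificate contains a rank strictly between $a$ and $c$.*

Part 3 of Theorem 1 shows that a run of constantly many unsettled intervals of one level meets this condition, unless it is near the first or last of them.

**Theorem 3.** *For fixed $\epsilon$, BREAKEVEN makes $O((\mathrm{OPT}+1)\log(2\Lambda))$ queries on every admissible list.*

### 4.2 MATCHING LOWER BOUNDS

Our hard lists are built from blocks on the logarithmic rank axis. A block of *order* $k$ has $2^k$ equal slots. One hidden slot has no positives, and precision drops across it by slightly more than a factor of $\lambda$. In the other slots precision declines slowly, but fast enough for Lemma 1 to apply. An algorithm must find the hidden slot of each block by binary search.

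**Lemma 5.** *Let $0<\gamma\le1/3$, $w=(1+3\gamma)h$ and $w'=(1+\gamma)w$. Suppose positive integers $k_1,\dots,k_B$ satisfy*

$$w\sum_{i=1}^B2^{k_i}\le L\qquad\text{and}\qquad i\,w'\le\ln\frac{\gamma m}{2^{k_i}}\quad\text{for all } i. \tag{4}$$

*Then there is a family of admissible lists, each with precision at least $e^{-Bw'}$ everywhere, on which deterministic algorithms need $\sum_ik_i$ queries and randomized algorithms need $\sum_ik_i-3B$.*

Optimizing the orders gives our main result.

**Theorem 4.** *As $\Lambda\to\infty$, uniformly in all other parameters,*

$$D=\Big(1+O\Big(\frac{\ln\ln\Lambda}{\ln\Lambda}\Big)\Big)\frac Sh\qquad\text{and}\qquad R=\Theta\Big(\frac Sh\Big).$$

*If also $L/\ln m\to\infty$, then $R=(1+o(1))S/h$.*

**Corollary 1.** *As $\Lambda\to\infty$, $D$ takes the values in the table of Section 1, and $R$ takes the values in its last two rows. Moreover, $D=\Omega(L/\epsilon)$ if and only if $\ln m=\Omega(L)$.*

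The same construction settles the case of precision bounded below, and shows that Theorem 3 is tight.

**Theorem 5.** *Fix $\epsilon$ and $\theta\in(0,1)$, and let $d=\lceil\ln(1/\theta)/h\rceil-1$. For admissible lists with $p(r)\ge\theta$ at all $r\ge\ell$, the deterministic and randomized query complexities are both $d\log_2\Lambda+O(1)$. BREAKEVEN attains this without knowing $\theta$.*

**Theorem 6.** *Fix $\epsilon$. For every deterministic or randomized algorithm as in Section 2.2, there is an admissible list with $\mathrm{OPT}\le7$ on which the algorithm's worst-case number of queries is at least $\log_2\Lambda-O(1)$.*

## 5 CONCLUSION

With exact queries, the cost of approximating a weakly monotone precision curve depends on the monotonicity gap $m$ as well as on the length of the list. It stops growing with the length once $\ln(N/\ell)$ exceeds $m$. We found its leading term for deterministic algorithms whenever both quantities grow, and gave an algorithm that attains it and has optimal regret for fixed $\epsilon$. We have not determined the leading constant for randomized algorithms when $L=O(\ln m)$, or the dependence of the optimal regret on $\epsilon$.

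## A APPENDIX: PROOFS

### A.1 Proof of Theorem 1

Write $\{x\}$ for the fractional part of $x$. For $r$ and $k$ as in (3), that inequality gives

$$p(r)-p(r+k)\ge\frac{\{k\,p(r)\}}{r+k}. \tag{5}$$

**Part 1.** Suppose $p(a)<1/m$. By (3) with $k=m$, there is no positive in $(a,a+m]$, so $p(a+1)<1/m$. Repeating this at $a+1,\dots,N-m$ shows that there is no positive in $(a,N]$. This contradicts $v(b)=1$.

**Part 2.** We first show that each $q\in[1/m,1)$ has an integer $k\in[m,3m]$ with $\{kq\}\ge1/2$.

Suppose $q\le1/2$. If $\{mq\}\ge1/2$, take $k=m$. Otherwise take the first $k$ with $kq\ge\lfloor mq\rfloor+1/2$. Then $m<k\le2m$ because $mq\ge1$, and $kq<\lfloor mq\rfloor+1$ because $q\le1/2$.

Suppose $q>1/2$ and put $s=1-q$. It suffices to have $0<\{ks\}\le1/2$. If $ms\le1/2$, take $k=m$. Otherwise take the first $k$ with $ks>\lceil ms\rceil$. Then $0<\{ks\}\le s$, and $m<k\le3m$ because $3ms>ms+1$.

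Now start at $r=a$. While $r+3m\le b$, Part 1 gives $p(r)\ge1/m$, so we can choose $k$ as above for $q=p(r)$ and move to $r+k$. Since $r\ge m$, (5) gives

$$p(r)-p(r+k)\ge\frac1{8r}\ge\frac{k}{24mr}\ge\frac1{24m}\ln\frac{r+k}r .$$

In particular, precision stays below 1. Summing over the steps, the final rank $r$ satisfies $\ln(r/a)\le24m\,p(a)$. It also satisfies $b<r+3m\le4r$, which proves the claim.

**Part 3.** Start at $r=a$ and step while $r+2m\le b$ and $q=p(r)\ge K/m$. Let $k$ be the largest integer with $kq<\lfloor mq\rfloor+1$. Then $m\le k<m+1/q\le(1+1/K)m$. Precision decreases along the steps, so $\{kq\}\ge1-q\ge1-1/K$. Also $r+k\le(1+2/K)r$. By (5),

$$\ln\frac{r+k}r\le\frac kr\le\frac{(1+1/K)(1+2/K)}{1-1/K}\,m\,\big(p(r)-p(r+k)\big).$$

The fraction on the right is at most $1+5/K$ when $K\ge7$. So the final rank $r$ satisfies $\ln(r/a)\le(1+5/K)m\,p(a)$. At that rank, either $b<r+2m\le3r$, or $r<b$ and $p(r)<K/m$, in which case Part 2 applies. In both cases $\ln(b/r)\le25K$. ∎

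### A.2 Proof of Lemma 1

Since $f$ is non-increasing, $0\le(r+1)f(r+1)-rf(r)\le f(r)\le1$. Hence $G$ has increments in $\{0,1\}$. If $r_2\ge r_1+m$, then $\ln(r_2/r_1)\ge(r_2-r_1)/r_2\ge m/r_2$, and so

$$\frac{G(r_2)}{r_2}\le f(r_2)+\frac1{r_2}\le f(r_1)-\frac{\ln(r_2/r_1)}m+\frac1{r_2}\le f(r_1)\le\frac{G(r_1)}{r_1}.$$

For the last claim, extend $f$ by 1 to the left of $a$. The argument for the increments still applies, and any pair with $r_1<a$ has precision 1 at $r_1$. ∎

### A.3 Proofs of Lemmas 2 and 3

**The grid.** For $i+1<n$ we have $g_{i+1}-g_i=\lfloor(\lambda+1)(\lambda-1)g_i\rfloor$ and $(\lambda-1)g_i\ge m\ge1$. Therefore

$$g_{i+1}\ge\lambda g_i\ge g_i+m\qquad(i+1<n). \tag{6}$$

In particular, $p$ is non-increasing along $g_0,\dots,g_{n-1}$. Since $N\ge e\ell$, we have $g_1\ge\ell+m$ even when $n=1$. For $i<n$, induction from $g_{i+1}\ge\lambda^2g_i-1$ gives $g_i\ge\lambda^{2i}\big(\ell-\frac1{\lambda^2-1}\big)\ge\lambda^{2i}\ell/2$. Taking $i=n-1$ yields

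$$n\le(L/2+2)/h. \tag{7}$$

**Lemma 2.** Since $\ell\le P\le N$, we have $\alpha<\omega$. The points $g_{\alpha+1},\dots,g_{\omega-1}$ lie between $Pe^{-26m}$ and $Pe^{26m}$, so (6) gives $\omega-\alpha\le52m/h+2$. Together with (7), this gives $\omega-\alpha\le55\Lambda/h$.

If there are no positives, then $\alpha=0$ and the other claims are trivial. Otherwise let $z$ be the last positive rank. If $z>2mP$, apply Part 2 of Theorem 1 at $a=2mP$, where $p(a)\le1/(2m)$. This gives $z\le8e^{12}mP$. So $z<Pe^{26m}$ in all cases, and $C(g_\omega)=C(N)$.

If $\alpha>0$, then $P>\ell$, so $z\ge C(N)=P\ge g_\alpha e^{26m}$. Since $26m>24m+\ln4$, Part 2 of Theorem 1 forces $p(g_\alpha)=1$.

**Lemma 3.** For each rank $r\in[a,b]$ we find lower and upper bounds on $p(r)$ within a factor $\lambda$ of each other. Their geometric mean is the required approximation.

If $C(b)\le\lambda C(a)$, use $C(a)\le C(r)\le C(b)$. Otherwise $p(a)\le\lambda p(b)$. Using (2) and $b-m\ge\ell$, weak monotonicity gives the following bounds.

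- If $r>b-m$, then $C(b)\ge C(r)\ge C(b-m)\ge(1-m/b)C(b)\ge C(b)/\lambda$.
- If $r\le b-m$ and $r<a+m$, then $C(a)\le C(r)\le C(a+m)\le(1+m/a)C(a)\le\lambda C(a)$.
- If $a+m\le r\le b-m$, then $p(b)\le p(r)\le p(a)\le\lambda p(b)$.

Finally, if $b\le\lambda^2a$ and $C(b)>\lambda C(a)$, then $p(b)>p(a)/\lambda$. So every $[g_i,g_{i+1}]$ is settled. ∎

### A.4 Proof of Theorem 2

Correctness follows from Lemmas 2 and 3. Let $u_j$ be the number of unsettled intervals of level $j$. The algorithm makes at most

$$1+\sum_{j=1}^Ju_j \tag{8}$$

queries. Fix $j\ge1$, write $u=u_j$, and list the unsettled intervals from left to right as $[a_1,b_1],\dots,[a_u,b_u]$. For $i<u$, the interval $[a_i,b_i]$ consists of $2^j$ grid steps and ends before $N$. So (6) and the definition of settled give

$$p(a_{i+1})\le p(b_i)<\frac{p(a_i)}\lambda,\qquad C(a_{i+1})>\lambda C(a_i),\qquad 2^jh\le\ln\frac{b_i}{a_i}\le2^{j+1}h. \tag{9}$$

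There is a positive in $(a_u,b_u]$, and $p(a_i)<1$ for $i\ge2$. By Part 2 of Theorem 1,

$$(u-i)\,2^jh\le24\,m\,p(a_i)+\ln4\qquad(2\le i\le u). \tag{10}$$

Take $i=2+\lceil X_j/h\rceil$. If $i\le u$, then $p(a_i)\le e^{-X_j}\le2^j/m$ by (9), and so $u-i\le25/h$ by (10). Hence $u_j\le(X_j+30)/h$ in all cases. By (7), also $u_j\le\lceil n/2^j\rceil\le(L/2^{j+1}+3)/h$. The levels $j\le\log_2\Lambda$ therefore contribute at most $(S+30\log_2\Lambda)/h$ to (8).

For $\log_2\Lambda<j\le J$ we have $(\omega-\alpha)/2^j>1/2$, so $u_j\le2(\omega-\alpha)/2^j\le110\Lambda/(2^jh)$. These levels contribute at most $220/h$. Since $1\le2/h$, the bound follows. Finally,

$$S\le\sum_{j\ge1}X_j\le\int_0^{\log_2m}(\ln m-x\ln2)\,dx=\tfrac12\ln m\log_2m. \qquad ∎$$

### A.5 Proof of Lemma 4

We construct two admissible lists whose counts equal $C$ outside $(a,c)$, and which differ from each other by more than a factor $\lambda$ at some rank. No curve approximates both, so the lemma follows.

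Let $q=p(a)$. The hypotheses give $mq\ge K$ and $c\ge8Ka$. Define

$$s_0=\frac{\ln(c/a)}m+2p(c),\qquad s_1=\frac{C(a)}{a+2m},\qquad \varphi_i(r)=s_i-\frac{\ln(r/a)}m\quad(i=0,1).$$

For $K\ge8/\kappa$,

$$s_1-s_0\ge(1-2/K)q-(1-\kappa)q-2q/K\ge\kappa q/2.$$

So $2/m\le2p(c)\le\varphi_0\le\varphi_1\le q$ on $[a,c]$, and $r\varphi_i(r)$ is increasing there.

Let $F_i(r)$ be $r\varphi_i(r)$ clipped to the range $[C(a),C(c)]$, and let $f_i(r)=F_i(r)/r$. Then $1/m\le p(c)\le f_i\le q$. On each of its three pieces, the derivative of $f_i$ with respect to $\ln r$ is $-1/m$ or $-f_i$. Hence $f_i$ is a profile. By the choice of $s_1$, $F_i=C(a)$ on $[a,a+2m]$. Since $2p(c)(c-2m)\ge C(c)$, also $F_i=C(c)$ on $[c-2m,c]$.

Let $C_i=\lceil F_i\rceil$ on $[a,c]$ and $C_i=C$ elsewhere. By Lemma 1, these are the counts of a binary list. To prove that it is admissible, it suffices to check pairs with $m\le r_2-r_1<2m$, because every longer gap is a sum of such gaps.

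- Pairs within $[1,a]$ or within $[c,N]$ are unchanged.
- Pairs within $[a,c]$ are covered by Lemma 1.
- If $r_1<a<r_2$, then $C_i(r_1)=C(r_1)$ and $C_i(r_2)=C(a)\le C(r_2)$.
- If $r_1<c<r_2$, then $C_i(r_1)=C(c)\ge C(r_1)$ and $C_i(r_2)=C(r_2)$.

In the last two cases, the required inequality follows from the one for $C$.

To separate the two lists, let $r$ be the largest integer in $[a,c]$ with $r\varphi_0(r)\le C(c)/8$. It exists because $a\varphi_0(a)\le C(a)\le C(c)/8$, and it is less than $c$. Since $C(c)/8\ge C(a)\ge1$,

$$C_0(r)\le\lceil C(c)/8\rceil<C(c)/4 .$$

By maximality, $r\varphi_0(r)\ge\frac12(r+1)\varphi_0(r+1)>C(c)/16$. It follows that $c/r<16q/p(c)\le16mq$. As $mq\ge K$, for large $K$ we obtain

$$\varphi_0(r)=2p(c)+\frac{\ln(c/r)}m\le\frac{2+\ln(16K)}K\,q\le\frac{\kappa q}{32}.$$

Therefore $\varphi_1(r)\ge\kappa q/2\ge16\varphi_0(r)$, and $r\varphi_1(r)>C(c)$. So $C_1(r)=C(c)>4C_0(r)\ge\lambda C_0(r)$. ∎

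### A.6 Proof of Theorem 3

Let $\kappa=(1-1/\lambda)/2$, and take $K\ge31/\kappa$ large enough for Lemma 4. Put

$$M=\lceil\log_\lambda K\rceil,\qquad M'=\max\{M+1,\ \lceil(96K^2+1)/h\rceil\}.$$

These constants depend only on $\epsilon$. Fix a level $j\ge1$ and use the notation of Section A.4. We claim that Lemma 4 applies to $a=a_i$ and $c=a_{i+M}$ whenever $M<i\le u-M'$.

Write $q=p(a)$. By (9), we have $a\ge Km$, $q\le1/K$, $p(c)\le q/K$ and $C(c)\ge8C(a)$. Since $i+M<u$, we have $c+m\le N$, and there is a positive beyond $c$. So $p(c)\ge1/m$ by Part 1 of Theorem 1.

By (10), $mq\ge4K^22^j$. This gives $K\le mq/K$ and $\ln(b_i/a)\le2^{j+1}h\le mq/K$. Apply Part 3 of Theorem 1 to the rank $b_i$, where precision is below $q/\lambda$, and to a positive beyond $c$. We obtain

$$\ln\frac ca\le\frac{mq}K+\Big(1+\frac5K\Big)\frac{mq}\lambda+25K\le\Big(\frac1\lambda+\frac{31}K\Big)mq\le(1-\kappa)mq,$$

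which proves the claim.

A certificate therefore meets each of these intervals $(a_i,a_{i+M})$, and any one rank lies in at most $M$ of them. Hence $u_j\le M\cdot\mathrm{OPT}+M+M'$. Since $J=O(\log(2\Lambda))$ by Lemma 2, the theorem follows from (8). ∎

### A.7 Proof of Lemma 5

**Construction.** Condition (4) implies $\gamma m\ge2$. Let $a=N\exp(-w\sum_i2^{k_i})$, so that $a\ge\ell$, and use the coordinate $t=\ln(r/a)$ on $[a,N]$. Divide its range into $B$ consecutive blocks, where block $i$ consists of $2^{k_i}$ slots of length $w$.

Choose one hidden slot in each block. Let $x(t)$ be the continuous function with $x(0)=0$ that has slope 1 on the hidden slots and slope $\sigma_i=\gamma2^{-k_i}$ on the other slots of block $i$. Let $f=e^{-x}$.

The increase of $x$ across a block is at most $w'$, and it does not depend on which slot is hidden. So on block $i$ we have $f\ge e^{-iw'}\ge1/(\sigma_im)$ by (4), and hence $df/dt\le-1/m$. Also $rf=ae^{t-x}$ is non-decreasing. Thus $f$ is a profile, and Lemma 1 gives an admissible list whose first $\ell$ labels equal 1. Since $rf\ge\ell$, and $1/\ell\le h/m$ by (2), its precision satisfies

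$$e^{-Bw'}\le f\le p\le f\,e^{h/m}.$$

**Separation.** Suppose two choices have hidden slots $s<s'$ in block $i$. At the end of slot $s$, their functions $x$ differ by

$$(1-\sigma_i)w>(1-\gamma)(1+3\gamma)h\ge(1+\gamma)h .$$

This difference is 1-Lipschitz in $t$, and rounding the rank up to an integer changes $t$ by at most $1/\ell\le h/m$. At that integer rank, the two values of $\ln p$ differ by more than $(1+\gamma)h-2h/m\ge h$. So any output is correct for at most one member of the family.

**Deterministic algorithms.** A query at a rank $r\le a$ reveals nothing. The answer to a query in slot $s$ of block $i$ is determined by whether that block's hidden slot is before $s$, equal to $s$, or after $s$. We may assume that the algorithm is told which of the three holds.

If a block has at least $2^k$ remaining candidates, with $k\ge1$, an adversary can keep at least $2^{k-1}$ of them by answering "before" or "after". So two candidates remain in block $i$ until it has received $k_i$ queries.

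**Randomized algorithms.** Choose the hidden slots independently and uniformly. Let $Q_i$ be the number of queries in block $i$, and let $E$ be the event that the output is correct.

Fix the algorithm's random choices and the hidden slots of all other blocks. What remains is a ternary decision tree in which the answer "equal" leaves one candidate, and each leaf is correct for at most one candidate. By induction on $q$, at most $2^{q+1}-1$ candidates lead to a correct output with $Q_i\le q$. Hence $\Pr[E\text{ and }Q_i\le k_i-\tau]\le2^{1-\tau}$ for each integer $\tau\ge1$. Summing over $\tau$ gives

$$\mathbb E\big[\mathbf 1_E\max\{k_i-Q_i,0\}\big]\le2 .$$

If the algorithm never makes more than $Q$ queries on the family, summing over $i$ gives $\Pr[E]\,(\sum_ik_i-Q)\le2B$. Since $\Pr[E]\ge2/3$, we get $Q\ge\sum_ik_i-3B$. ∎

### A.8 Proofs of Theorem 4 and Corollary 1

For $j\le\frac12\log_2\Lambda$, the $j$-th term of $S$ is at least $\frac12\ln\Lambda$. So $S=\Omega(\ln^2\Lambda)$, and Theorem 2 gives the upper bounds.

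For the lower bounds, let $\Lambda$ be large, and set $\gamma=1/\ln\Lambda$ and $Y_j=\ln_+(\gamma m/2^j)$. Then $Y_1>0$ and $0\le X_j-Y_j\le\ln(1/\gamma)$. Call a non-increasing sequence $(y_j)_{j\ge1}$ *feasible* if

$$0\le y_j\le Y_j\quad\text{for all }j,\qquad y_1+\sum_j2^{j-1}y_j\le L .$$

Given a feasible sequence, take blocks so that exactly $n_j=\lfloor y_j/w'\rfloor$ of them have order at least $j$, and arrange them by decreasing order. Then $\sum_i2^{k_i}=n_1+\sum_j2^{j-1}n_j$ and $i\le n_{k_i}$, so (4) holds. Lemma 5 gives

$$D\ge\sum_jn_j,\qquad R\ge\sum_jn_j-3n_1\ge\sum_jn_j-\frac{3\ln m}h. \tag{11}$$

**Choosing the sequence.** Let $k\ge1$ be the largest integer with $Y_k>0$ and $2^k(Y_k+1)\le L$. If there is none, then $L<2(Y_1+1)$. In that case take $y_1=\min\{Y_1,L/2\}$ and all other terms zero. This is feasible, and $y_1\ge L/2-1\ge S-1$.

Otherwise take $y_j=Y_j$ for $j\le k$,

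$$y_{k+1}=\min\{Y_{k+1},\ L/2^k-Y_k-1\},$$

and all later terms zero. For $j\le k$ we have $Y_j=Y_k+(k-j)\ln2$, so

$$Y_1+\sum_{j\le k}2^{j-1}Y_j=2^kY_k+(2^k-2)\ln2\le2^k(Y_k+1).$$

The sequence is therefore feasible. Note that $k\le\log_2\Lambda$. By the maximality of $k$, one of two cases holds.

- *$Y_{k+1}=0$.* Then $\sum_jy_j=\sum_jY_j$. At most $k+1+\log_2(1/\gamma)$ indices have $X_j>0$, so $\sum_jy_j\ge S-(k+1+\log_2(1/\gamma))\ln(1/\gamma)$.
- *$L<2^{k+1}(Y_{k+1}+1)$.* Then $L/2^k-Y_k-2<2Y_{k+1}-Y_k\le Y_{k+1}$, so $y_{k+1}\ge L/2^k-Y_k-2$. Since $S\le\sum_{j<k}X_j+L/2^k$, we get $\sum_jy_j\ge S-k\ln(1/\gamma)-2$.

In all cases $\sum_jy_j\ge S-O(\ln\Lambda\,\ln\ln\Lambda)$, and only $O(\ln\Lambda)$ terms are nonzero. Since $w'\le(1+5\gamma)h$ and $S=\Omega(\ln^2\Lambda)$,

$$\sum_jn_j\ge\Big(1-O\Big(\frac{\ln\ln\Lambda}{\ln\Lambda}\Big)\Big)\frac Sh .$$

With (11), this proves the formula for $D$.

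**Randomized algorithms.** If $L/\ln m\to\infty$, then each fixed term of $S$ is $(1-o(1))\ln m$. So $S/\ln m\to\infty$, and (11) gives $R\ge(1-o(1))S/h$.

In general, (11) gives $R=\Omega(S/h)$ when $S\ge6\ln m$. When $S<6\ln m$, apply Lemma 5 with $B=\lfloor\min\{Y_4,L/16\}/w'\rfloor$ blocks of order 4, which gives $R\ge B$. Here $Y_4\ge\frac12\ln m\ge S/12$ and $L/16\ge S/8$. So again $R=\Omega(S/h)$.

**Corollary 1.** If $L\le4\ln m$, the $j$-th term of $S$ lies between $L/2^{j+1}-j\ln2$ and $L/2^{j+1}$. Hence $S\sim L/2$.

If $m=L^{\mu+o(1)}$, the terms with $j\le\log_2(L/(2\ln m))$ equal $X_j$, and the remaining terms sum to $O(\ln m)$. Hence $S\sim(\mu-\frac12)\ln L\log_2L$.

If $L\ge m$, every term equals $X_j$, because $\ln x\le x/2$. Hence $S\sim\frac12\ln m\log_2m$.

Dividing by $h=2\ln(1+\epsilon)$ gives the table. In the last two cases $L/\ln m\to\infty$, so the same values hold for $R$. The final claim follows from

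$$\min\{L/4,X_1\}\le S\le k\ln m+L/2^{k+1}\qquad\text{for every integer }k\ge1. \qquad ∎$$

### A.9 Proof of Theorem 5

If a level has $u\ge1$ unsettled intervals, then $\theta\le p(b_u)<\lambda^{-u}$, by (9) and because $[a_u,b_u]$ is unsettled. So $u\le d$. By (8) and Lemma 2, BREAKEVEN makes at most $1+d\lceil\log_2(55\Lambda/h)\rceil$ queries.

For the lower bound, we may assume that $d\ge1$ and that $\Lambda$ is large. Since $dh<\ln(1/\theta)$, we can fix $\gamma\in(0,1/3]$ with $dw'\le\ln(1/\theta)$. Let $k$ be the largest integer with $2^k\le\min\{\gamma\theta m,\ L/(dw)\}$. Then $k=\log_2\Lambda-O(1)$, and $d$ blocks of order $k$ satisfy (4). Lemma 5 gives lists with precision at least $\theta$ on which randomized algorithms need $d(k-3)$ queries. ∎

### A.10 Proof of Theorem 6

For bounded $\Lambda$, the list of all positives suffices. For large $\Lambda$, apply Lemma 5 with $\gamma=1/3$ and one block, of the largest order $k$ that (4) allows. Then $k=\log_2\Lambda-O(1)$, and every algorithm needs $k-3$ queries on some list of the family.

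Each list of the family has precision at least $e^{-8h/3}>\lambda^{-3}$. So the non-increasing sequence $p(g_0),\dots,p(g_{n-1})$ lies in the three bands $(\lambda^{-i-1},\lambda^{-i}]$, $i=0,1,2$. Select the first and last of these grid points in each occupied band, together with $N$. Two consecutive selected points either lie in the same band or are adjacent on the grid, so they bound a settled interval. By Lemma 3, these ranks form a certificate, and there are at most seven of them. ∎
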